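# ASYMPTOTICALLY OPTIMAL AND MINIMAX SEQUENTIAL SELECTION OF GAUSSIAN EXPERIMENTS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream of $N$ i.i.d. centred Gaussian regressors of dimension $p$ is observed, and $n$ of them must be kept, irrevocably, so as to maximize the expected log-determinant of the information matrix. We determine the best gain over a random subsample when $n\to\infty$ with $p/n<1$ and $N/n>1$ fixed. If the covariance is known, this gain is $(V_0+o(1))\sqrt n$. If it is unknown, the minimax gain over all policies is $(V_1+o(1))\sqrt n$, with $0<V_1<V_0$. Both constants are the values of explicit one-dimensional variational problems, and both are attained by threshold rules. No policy that is invariant under linear reparametrization attains $V_1$. Forcing certainty equivalence in the rule for a known covariance, with the empirical covariance of the earlier items, gains only $o(\sqrt n)$. For a known distribution, the solution extends to a class of smooth symmetric non-additive criteria of Gaussian items.

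## 1. INTRODUCTION AND PROBLEM STATEMENT

A stream of $N$ experiments is offered for estimating the $p$ parameters of a linear model, and there is room for $n$ of them. Experiment $t$ is described by its regressor $x_t\in\mathbb R^p$, which is seen before the decision. Neither an acceptance nor a rejection can be revoked. A set $S$ of experiments has the information matrix $M_S=\sum_{t\in S}x_tx_t^T$.

The $x_t$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. A policy is a sequence of decisions $u_t\in\{0,1\}$ with $\sum_tu_t=n$, where $u_t$ depends on $x_1,\dots,x_t$ and possibly on independent randomization. Writing $[t]=\{1,\dots,t\}$, its *gain* is

$$G_\Sigma=E\{\log\det M_{\{t:\,u_t=1\}}-\log\det M_{[n]}\}.\tag{1}$$

We let $n\to\infty$ with $\gamma=p/n\in(0,1)$ and $T=N/n>1$ fixed.

When information is a sum of scalars, dynamic programming gives the optimal policy [5, 12], and much is now known about its regret [2, 3]. Pronzato [12] asks for an extension to the determinant and for a study of the regime with $n/N$ fixed. He also asks how much is lost by forcing certainty equivalence when the distribution is unknown. For *fixed* $p$, the procedures of [13, 14] converge to the optimal bounded design without knowing the distribution, so estimation costs nothing at leading order. These results do not cover a dimension that grows with $n$. To our knowledge, the optimal gain in that regime has not been determined before, for either known or unknown $\Sigma$.

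To state the answer, let $\varphi$ and $\Phi$ be the standard normal density and c.d.f., and put $h(\alpha)=\varphi(\Phi^{-1}(\alpha))$. This function is concave on $[0,1]$ and vanishes at both ends. A *schedule* is a Lipschitz function $q$ on $[0,T]$ with $q(0)=0$, $q(T)=1$ and $0\le\dot q\le1$. It prescribes $nq(s)$ selections among the first $ns$ items. For a continuous $\sigma\ge0$ on $\Omega=\{(s,q):0\le q\le\min(s,1),\ s\le T\}$, define

$$V(\sigma)=\max_{q}\int_0^T\sigma(s,q(s))\,h(\dot q(s))\,ds.\tag{2}$$

The maximum exists because the schedules form a compact set for uniform convergence, and concavity of $h$ makes the functional upper semicontinuous. Set

$$\beta=q\Big(1-\frac qs\Big),\qquad \rho=\frac{s-z}{s-qz},\qquad J(z)=\frac{sz\,(1+\rho+\rho^2)}{3(s-qz)},$$

$$\sigma_0^2(s,q)=\frac{2\gamma}{1-\gamma q},\qquad \sigma_1^2(s,q)=\frac{2J(z)}{1-\beta J(z)}\quad\text{at }z=\min(\gamma,s).\tag{3}$$

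For $z\le\min(\gamma,s)$ we have $\beta J(z)\le qz(s-q)/(s-qz)\le\gamma$. Hence $\sigma_1$, with $\sigma_1(0,0)=0$, is continuous on $\Omega$. Put $V_0=V(\sigma_0)$ and $V_1=V(\sigma_1)$.

Up to $o(\sqrt n)$, we prove that $V_0\sqrt n$ is the optimal gain for known $\Sigma$ (Theorem 2) and that $V_1\sqrt n$ is the minimax gain for unknown $\Sigma$ (Theorem 3). Ignorance of $\Sigma$ therefore costs a fixed fraction of the gain. Although (1) is invariant under linear reparametrization, an asymptotically minimax policy cannot be (Theorem 4). This is a counterpart, for sequential selection, of the phenomenon found by James and Stein [8] in covariance estimation.

Section 2 reduces the problem to an additive one. Section 3 finds the laws of the additive terms, first for smooth criteria and then for the determinant. Section 4 treats an unknown covariance. Constants $C,c>0$ do not depend on $n$.

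## 2. DECISION POLICIES

In Sections 2 and 3 we take $\Sigma=I$. The log-determinant in (1) may be replaced by any square-integrable symmetric function $F$ of $n$ items. We write $X_S$ for the matrix with columns $x_i$, $i\in S$.

### 2.1. Scores

We use two kinds of information. *Full* information is the $\sigma$-field $\mathcal G_t$ generated by $X_{[t]}$.

To define *reduced* information, apply Gram–Schmidt to the first $\min(p,t)$ rows of $X_{[t]}$. This gives $X_{[t]}=L_tU_t$, where $U_t$ has orthonormal rows and $L_t$ is lower trapezoidal with positive diagonal. By Bartlett's decomposition, $U_t$ is uniformly distributed and independent of $L_t$. The entries of $L_t$ are independent, $\mathcal N(0,1)$ below the diagonal and $\chi_{t-i+1}$ at position $(i,i)$. Reduced information is the $\sigma$-field $\mathcal G_t$ generated by $U_t$.

Let $\mathbb T$ be the group of lower triangular $p\times p$ matrices with positive diagonal. Outside a null set, two data matrices are in the same $\mathbb T$-orbit exactly when they have the same $U_t$. In particular, reduced information increases with $t$. For both kinds, randomization is allowed by adjoining an independent uniform variable at each step.

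Let $F_k$ be the function of $k$ items obtained by integrating out the other $n-k$ arguments of $F$. For $S\subset[t-1]$ with $|S|=k<n$, define the *score*

$$\zeta_t(S)=E\{\Delta(X_S,x_t)\mid\mathcal G_t\},\qquad \Delta(X,x)=F_{k+1}(X,x)-F_k(X).$$

Set $\zeta_t(S)=0$ if $|S|=n$. The score is the advantage of accepting $x_t$ if all remaining places were then filled blindly. It has mean zero given $\mathcal G_{t-1}$.

Let $S_t$ be the set selected before step $t$, and $k_t=|S_t|$. The increments $\Delta$ telescope along the selected items. Every policy adapted to $(\mathcal G_t)$ therefore has gain

$$G=\sum_{t=1}^NE\{u_t\zeta_t(S_t)\}.\tag{4}$$

### 2.2. Quantile rules

Let $\mu_t(S)$ be the law of $\sqrt n\,\zeta_t(S)$ given $\mathcal G_{t-1}$. For a schedule $q$, put $\alpha_t=n[q(t/n)-q((t-1)/n)]$. The associated *quantile rule* accepts $x_t$ when its score lies in the upper fraction $\alpha_t$ of its conditional law, with ties broken at random. The rule is overridden when the storage is full, or when all remaining items are needed to fill it.

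Let $\mathcal W$ be the Wasserstein distance of order one, that is, the $L^1$ distance between quantile functions. We say that the scores have *profile* $\sigma$ if, uniformly in $t$ and for each $\varepsilon>0$,

$$E\Big\{\max_S\int y^2\,\mu_t(S)(dy)\Big\}\le C,\tag{5}$$

$$E\Big\{\max_{|S|\le(1-\varepsilon)n}\mathcal W\big(\mu_t(S),\,\mathcal N(0,\sigma^2(t/n,|S|/n))\big)\Big\}\to0.\tag{6}$$

**Lemma 1** *If the scores have a continuous profile $\sigma$, the best gain of an adapted policy is $(V(\sigma)+o(1))\sqrt n$. The quantile rule with a maximizing schedule attains it up to $o(\sqrt n)$.*

*Proof.* By (5) and Cauchy–Schwarz, a random set of steps of expected size $m$ contributes at most $C\sqrt m$ to (4) in absolute value. In particular, the selections made while $k_t>(1-\varepsilon)n$ contribute at most $C\sqrt{\varepsilon n}$.

Take any policy and let $\alpha_t=P(u_t=1\mid\mathcal G_{t-1})$. The conditional mean of $\sqrt n\,u_t\zeta_t(S_t)$ is at most the integral over $[1-\alpha_t,1]$ of the quantile function of $\mu_t(S_t)$. Equality holds when $u_t$ indicates the upper fraction $\alpha_t$. This integral differs from $\sigma h(\alpha_t)$ by at most the distance in (6). Hence

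$$\frac G{\sqrt n}\le E\Big\{\frac1n\sum_t\sigma(t/n,k_t/n)\,h(\alpha_t)\Big\}+C\sqrt\varepsilon+o(1).\tag{7}$$

Let $\hat q$ start at $0$ and have slope $\alpha_t$ on $((t-1)/n,t/n]$. Doob's inequality gives $\max_t|\hat q(t/n)-k_t/n|=O(n^{-1/2})$ in $L^2$, and the same bound for $\delta=\hat q(T)-1$. If $\delta\ge0$, divide $\hat q$ by $1+\delta$. Otherwise take the convex combination of $\hat q$ and $s\mapsto s$ that ends at $1$. This produces a schedule, and changes values and slopes by $O(|\delta|)$. Since $\sigma$ and $h$ are bounded and uniformly continuous, the expectation in (7) is at most $V(\sigma)+o(1)$, uniformly over policies.

For the quantile rule, let $\tilde u_t$ be the decisions before overriding. They are independent Bernoulli$(\alpha_t)$ variables, and $\sum_t\alpha_t=n$. All overrides go in the same direction, so their number is $|\sum_t\tilde u_t-n|$, which has mean $O(\sqrt n)$. They change (4) by $O(n^{1/4})$, and $k_t/n$ follows $q(t/n)$ uniformly in probability. The equality case above gives

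$$\liminf\frac G{\sqrt n}\ge\int_{\{q\le1-2\varepsilon\}}\sigma(s,q)\,h(\dot q)\,ds-C\sqrt\varepsilon .$$

By Jensen's inequality, the omitted part of the integral is at most $CT\,h(2\varepsilon/T)$. Let $\varepsilon\to0$. $\square$

When $\sigma$ is positive and depends on $q$ only, (2) is solved explicitly. For $\lambda>0$ and $Z\sim\mathcal N(0,1)$, define $\theta_\lambda(q)$ by

$$\sigma(q)\,E\{(Z-\theta_\lambda(q))^+\}=\lambda.$$

The integral $\int_0^1dq/[1-\Phi(\theta_\lambda(q))]$ decreases continuously from $\infty$ to $1$ as $\lambda$ increases. Choose $\lambda$ to make it equal to $T$. We have $h(\alpha)\le E\{(Z-\theta)^+\}+\alpha\theta$, with equality at $\alpha=1-\Phi(\theta)$. Therefore

$$V(\sigma)=\lambda T+\int_0^1\sigma(q)\,\theta_\lambda(q)\,dq,\qquad\text{attained by }\ \dot q=1-\Phi(\theta_\lambda(q)).\tag{8}$$

Integrals of a local standard deviation play a similar part in the greedy optimization of Gaussian fields on trees [1].

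## 3. PERFORMANCE CHARACTERISTICS

### 3.1. Smooth criteria

In this subsection $p=p(n)$ is arbitrary, except that $p=\gamma n$ when information is reduced. Data matrices carry the Frobenius norm. We use two assumptions.

**(A1)** $\|\nabla_{x_i}F\|\le C/\sqrt n$ for each $i$, and $\nabla F$ is $(\eta_n/\sqrt n)$-Lipschitz, with $\eta_n\to0$.

**(A2)** For each $r\ge1$, the variance $\xi_{r,n}$ of the order-$r$ part of the Hoeffding (ANOVA) decomposition of $F$ tends to a limit $\xi_r$.

Under (A1), assumption (A2) always holds along a subsequence.

**Theorem 1** *For i.i.d. standard Gaussian items, full information and $N/n=T$, assume (A1) and (A2). Then the optimal gain is $(V(\sigma)+o(1))\sqrt n$, where*

$$\sigma^2(q)=\sum_{r\ge1}r\,\xi_r\,q^{r-1}.$$

*A quantile rule attains it up to $o(\sqrt n)$.*

The main difficulty is that a policy chooses $S_t$ among exponentially many sets, and might thereby change the laws of its later scores. The next lemma shows that it cannot do so at leading order.

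**Lemma 2** *Assume (A1), with either kind of information, and let $\sigma$ be continuous. Suppose that $\sqrt n\,\zeta_t(S)$ converges in law to $\mathcal N(0,\sigma^2(s,q))$ whenever $t$ and $S\subset[t-1]$ are non-random, $t/n\to s$ and $|S|/n\to q<1$. Then the scores have profile $\sigma$.*

*Proof.* The Gaussian Poincaré inequality gives $E_x\{\Delta(X,x)^2\}\le C/n$ for every $X$. So the second moments of all $\mu_t(S)$ are bounded by a constant, which gives (5).

Fix two matrices $X,X'$ with $k$ columns. The function $Y\mapsto F(X,Y)-F(X',Y)$ of the other $n-k$ items has gradient of norm at most $\eta_n\|X-X'\|/\sqrt n$. Its variance is at most the square of this bound. Its first-order Hoeffding terms are $n-k$ independent copies of $\Delta(X,x)-\Delta(X',x)$. Consequently

$$\sqrt n\,\|\Delta(X,\cdot)-\Delta(X',\cdot)\|_{L^2}\le\frac{\eta_n}{\sqrt{n-k}}\,\|X-X'\|.\tag{9}$$

Restrict to $|S|\le(1-\varepsilon)n$ and put $\lambda_n=\eta_n/\sqrt\varepsilon$. We claim that, for any functionals $g_S$ that are 1-Lipschitz for $\mathcal W$,

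$$E\Big\{\max_S\big|g_S(\mu_t(S))-E\{g_S(\mu_t(S))\}\big|\Big\}\le C\lambda_n.\tag{10}$$

With full information, (9) shows that $g_S(\mu_t(S))$ is a $(\lambda_n/\sqrt n)$-Lipschitz function of $X_{[t-1]}$. Gaussian concentration and a union bound over at most $2^N$ sets give (10).

With reduced information, write $X_{[t]}=[L_{t-1},x_t]\,\mathrm{diag}(U_{t-1},1)$. The second factor has orthonormal rows. Thus $U_t=\Gamma\,\mathrm{diag}(U_{t-1},1)$, where $\Gamma$ is obtained by Gram–Schmidt from $[L_{t-1},x_t]$. It follows that $U_t$ and $(U_{t-1},\Gamma)$ generate the same $\sigma$-field. Since $(L_{t-1},x_t)$ is independent of $U_{t-1}$, on $\{U_{t-1}=U\}$ the measure $\mu_t(S)$ is the law of

$$\sqrt n\,E\{\Delta((L_{t-1}U)_S,x_t)\mid\Gamma\}.$$

Conditional expectation contracts $L^2$, and $E\{\|L_{t-1}\|_{\rm op}^2\}\le Cn$. By (9), this law is a $C\lambda_n$-Lipschitz function of $U$.

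Now $U_{t-1}$ consists of rows of a Haar orthogonal matrix of order $m=t-1$. On either component of the orthogonal group, a 1-Lipschitz function deviates from its mean by more than $y$ with probability at most $2e^{-c(m-2)y^2}$ [11, Theorem 5.17]. Its means on the two components differ by at most $2$, as one sees by changing the sign of a row. A union bound over at most $2^m$ sets gives (10). For $m\le2$, boundedness of the diameter suffices.

Take non-random $t,S$ as in the statement, and apply (10) to $g(\mu)=\int f\,d\mu$ for each bounded Lipschitz $f$. The assumed convergence shows that $\mu_t(S)$ converges weakly in probability to the normal law. Since second moments are bounded, the expected $\mathcal W$-distance tends to zero. By a subsequence argument, this holds uniformly over non-random $t,S$. Finally apply (10) to $g_S(\mu)=\mathcal W(\mu,\mathcal N(0,\sigma^2(t/n,|S|/n)))$ to obtain (6). $\square$

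*Proof of Theorem 1.* With $(k)_r$ the falling factorial, $\operatorname{var}F_k=\sum_r\xi_{r,n}(k)_r/(n)_r$. For non-random $S$ of size $k$, therefore,

$$nE\{\zeta_t(S)^2\}=n(\operatorname{var}F_{k+1}-\operatorname{var}F_k)=\sum_rr\,\xi_{r,n}\frac{(k)_{r-1}}{(n-1)_{r-1}}.$$

Taking $k=n-1$ gives $\sum_rr\xi_{r,n}\le C$, so $\sigma$ is continuous on $[0,1]$. If $k/n\to q<1$, the sum tends to $\sigma^2(q)$ by dominated convergence. By (9) and the Poincaré inequality, the conditional standard deviation $\hat\sigma$ of $Y=\sqrt n\,\Delta(X_S,x_t)$ given $X_S$ tends to $\sigma(q)$ in probability.

For normality we use Chatterjee's second-order Poincaré argument [4]. Condition on $X_S$ and regard $Y$ as a function of $x=x_t$. The Gaussian covariance identity reads $E\{Yf(Y)\}=E\{\tau f'(Y)\}$, where

$$\tau(x)=\int_0^1\big\langle\nabla Y(x),\,E_{x'}\nabla Y(\kappa x+\sqrt{1-\kappa^2}\,x')\big\rangle\,d\kappa$$

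and $x'$ is an independent copy of $x$. Here $E\{\tau\}=\hat\sigma^2$. By (A1), $\tau$ is $C\eta_n$-Lipschitz, so its variance is $O(\eta_n^2)$. The characteristic function $\psi$ of $Y$ thus satisfies $|\psi'(y)+\hat\sigma^2y\psi(y)|\le C\eta_n|y|$, whence $|\psi(y)-e^{-\hat\sigma^2y^2/2}|\le C\eta_ny^2$. Lemmas 2 and 1 now apply. $\square$

### 3.2. The determinant

**Theorem 2** *For i.i.d. $\mathcal N(0,\Sigma)$ items with $\Sigma$ known, and with $\gamma\in(0,1)$ and $T>1$ fixed, the maximum of (1) is $(V_0+o(1))\sqrt n$. Up to $o(\sqrt n)$, it is attained by the quantile rule with the schedule (8) for $\sigma_0$, applied to*

$$E_W\{\log[1+x_t^T(M_{S_t}+W)^{-1}x_t]\},\tag{11}$$

*where $W$ is an independent Wishart matrix with scale $\Sigma$ and $n-k_t-1$ degrees of freedom.*

Whitening reduces the problem to $\Sigma=I$, and (11) differs from the score by a term known before step $t$. Theorem 2 therefore follows from Lemma 1 and the next result, which also prepares Section 4.

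**Lemma 3** *For $F=\log\det M_S$, the scores have profile $\sigma_0$ under full information and profile $\sigma_1$ under reduced information.*

*Proof.* **Step 1: smoothing.** Adjoin $n$ independent auxiliary items, used to represent the integrations in $F_k$. Let $\Lambda_-$ be the least eigenvalue of $M_S/n$ over all $S\subset[N+n]$ of size $n-1$. Let $\Lambda_+=\|M_{[N+n]}\|_{\rm op}/n$. For a single such $S$, [6, Proposition A.3] gives

$$P\{\lambda_{\min}(M_S/n)\le y\}\le\big(e\sqrt y/(1-\gamma)\big)^{n-p}\qquad(y>0).$$

A union bound gives $P\{\Lambda_-\le y\}\le(Cy)^{(n-p)/2}$. Combine this with the usual Gaussian tail bound for the largest singular value. Then $1/\Lambda_-$ and $\Lambda_+$ have bounded moments of each fixed order for large $n$, and $c\le\Lambda_-\le\Lambda_+\le C$ except with exponentially small probability.

Choose a smooth $f$ equal to $\log$ on $[c,C]$, with $f'$ compactly supported in $(0,\infty)$. Put $\tilde F(X)=\operatorname{tr}f(XX^T/n)+p\log n$. By Cauchy–Schwarz, $E\{\max_{|S|=n}|F(X_S)-\tilde F(X_S)|^2\}$ is exponentially small. The same then holds for the largest difference between the scores of $F$ and those of $\tilde F$.

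The gradient $\nabla\tilde F=(2/n)f'(XX^T/n)X$ has operator norm at most $C/\sqrt n$, which bounds each of its columns. It is also $(C/n)$-Lipschitz. Indeed, up to a constant, $2\tilde F=\operatorname{tr}g(H)$ with

$$g(y)=f(y^2),\qquad H=n^{-1/2}\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$

and $H\mapsto g'(H)$ is $\|g''\|_\infty$-Lipschitz in Frobenius norm. Thus $\tilde F$ satisfies (A1).

By Lemma 2, it remains to prove convergence in law for the scores of $F$ when $t$ and $S$ are non-random, $t/n\to s$ and $k/n=|S|/n\to q<1$.

**Step 2: a martingale indexed by the coordinates.** Let $R$ consist of $S$, of $t$, and of $n-k-1$ auxiliary items. Put $M=M_{R\setminus\{t\}}$ and

$$\ell=\log\det M_R-\log\det M=\log(1+x_t^TM^{-1}x_t).$$

Then $\Delta(X_S,x_t)=E\{\ell\mid X_{[t]}\}-E\{\ell\mid X_{[t-1]}\}$. Taylor's formula gives $|E\{\ell\mid M\}-\log(1+\operatorname{tr}M^{-1})|\le\operatorname{tr}M^{-2}$. The Poincaré inequality gives $\operatorname{var}(\operatorname{tr}M^{-1})\le4E\{\operatorname{tr}M^{-3}\}=O(n^{-2})$. Hence, in $L^2$,

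$$\zeta_t(S)=E\{\ell-E\ell\mid\mathcal G_t\}+O(1/n).$$

Let $r_1,\dots,r_p$ be the *rows* of the matrix formed by the first $t$ items and these auxiliary items. Let $\Pi_i$ be the orthogonal projector on the vectors supported on $R$ and orthogonal to $r_1,\dots,r_i$. Its rank is $n-i$. Let $\mathbf e$ be the basis vector of index $t$, and $\pi_i=\mathbf e^T\Pi_i\mathbf e$. Then $\pi_0=1$ and $\pi_p=1-x_t^TM_R^{-1}x_t=\exp(-\ell)$. Moreover

$$\Pi_{i+1}=\Pi_i-vv^T,\qquad v=\Pi_ir_{i+1}/\|\Pi_ir_{i+1}\|.$$

Put $Z_i=\mathbf e^T\Pi_ir_{i+1}/\sqrt{\pi_i}$. Then $\pi_i/\pi_{i+1}=1+Z_i^2/\chi^2_{n-i-1}$, where $Z_i\sim\mathcal N(0,1)$ and the chi-square variable are independent of each other and of the earlier rows. The logarithm of this ratio is $Z_i^2/(n-i)+O(n^{-3/2})$ in $L^2$, with independent errors. Thus $\pi_i-(1-i/n)\to0$ in probability, uniformly in $i$, and

$$\sqrt n\,\zeta_t(S)=\sum_{i=0}^{p-1}\frac{\sqrt n}{n-i}\,D_i+o(1),\qquad D_i=E\{Z_i^2-1\mid\mathcal G_t\}.\tag{12}$$

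Let $\mathcal H_i$ be generated by the first $i$ rows of $X_{[t]}$ for full information, or by the first $\min(i,t)$ rows of $U_t$ for reduced information. Given $\mathcal H_i$, the rows $r_1,\dots,r_i$ are independent of $\mathcal G_t$. So $D_i=E\{Z_i^2-1\mid\mathcal H_{i+1}\}$. These are martingale differences with bounded fourth moments and conditional variances at most $2$. By the martingale central limit theorem [7, Corollary 3.1], it suffices to find the limit in probability of

$$\sum_{i=0}^{p-1}\frac n{(n-i)^2}\,E\{D_i^2\mid\mathcal H_i\}.\tag{13}$$

With reduced information, $D_i=0$ for $i\ge t$, and the indices with $0<t-i<\varepsilon n$ contribute $O(\varepsilon)$. We may therefore suppose in that case that $t-i\ge\varepsilon n$, and let $\varepsilon\to0$ at the end.

**Step 3: two copies.** Take a second copy of the matrix, marked by primes, conditionally independent of the first given $\mathcal G_t$. Then

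$$E\{D_i^2\mid\mathcal H_i\}=E\{(Z_i^2-1)(Z_i'^2-1)\mid\mathcal H_i\}.$$

Let $\mathcal R_i$ be generated by the first $i$ rows of both copies. With full information, let $P$ project on the coordinates in $[t]$. With reduced information, let $P$ project on the vectors supported on $[t]$ and orthogonal to the first $i$ rows of $U_t$. Drop the index $i$, and put $d=n-i$ and $m=t-i$. Given $\mathcal R_i$, the next rows are

$$r=Pg_0+(I-P)g+\delta w,\qquad r'=Pg_0+(I-P)g'+\delta'w,$$

with $g_0,g,g'$ independent standard normal vectors. With full information $w=0$. With reduced information, $w=Pg_0/\|Pg_0\|$ is the next row of $U_t$, while $\delta+\|Pg_0\|$ and $\delta'+\|Pg_0\|$ are fresh independent $\chi_m$ variables. In both cases the next projectors are

$$\Pi^+=\Pi-vv^T,\qquad\Pi'^+=\Pi'-v'v'^T,\qquad P^+=P-ww^T.$$

In this step, $O(\cdot)$ denotes a bound in every fixed $L^j$ norm given $\mathcal R_i$. We write the formulas for reduced information. For full information, delete every term containing $w$ or $m$.

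The variables $\delta$, $\delta'$ and $\sqrt m-\|Pg_0\|$ are $O(1)$. Also $f^Tw=O(n^{-1/2})$ for any $\mathcal R_i$-measurable unit vector $f$. So $r$, $r'$ and $\sqrt m\,w$ may be replaced by their Gaussian parts in the following estimates. Let $y_1,y_2$ be any two of these three vectors, possibly equal. For $\mathcal R_i$-measurable $B,f_1,f_2$ with $\|B\|_{\rm op},\|f_1\|,\|f_2\|\le1$,

$$y_1^TBy_2=\operatorname{tr}(BK)+O(\sqrt n),\qquad E\{(f_1^Ty_1)(f_2^Ty_2)\mid\mathcal R_i\}=f_1^TKf_2+O(n^{-1/2}).\tag{14}$$

Here $K=I$ for the pairs $(r,r)$ and $(r',r')$, and $K=P$ for all other pairs. Define

$$a=\operatorname{tr}(\Pi P),\quad a'=\operatorname{tr}(\Pi'P),\quad b=\operatorname{tr}(\Pi P\Pi'P),\quad\omega=\mathbf e^T\Pi P\Pi'\mathbf e.$$

Initially $a=a'=b=k+1$ and $\omega=1$. The same Gaussian replacement gives

$$E\{(Z^2-1)(Z'^2-1)\mid\mathcal R_i\}=\frac{2\omega^2}{\pi\pi'}+O(n^{-1/2}).\tag{15}$$

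These four quantities satisfy an asymptotically closed recursion. Their exact updates are

$$\begin{aligned}
a^+&=a-v^TPv-w^T\Pi w+(v^Tw)^2,\\
b^+&=\operatorname{tr}(\Pi^+P\Pi'^+P)-2w^T\Pi^+P\Pi'^+w+(w^T\Pi^+w)(w^T\Pi'^+w),\\
\omega^+&=\mathbf e^T\Pi^+P\Pi'^+\mathbf e-(w^T\Pi^+\mathbf e)(w^T\Pi'^+\mathbf e),
\end{aligned}$$

and likewise for $a'$. Since $\sqrt d/\|\Pi r\|=1+O(n^{-1/2})$, the first part of (14) gives, up to $O(n^{-1/2})$,

$$v^TPv=\frac ad,\qquad w^T\Pi w=\frac am,\qquad v^Tw=\frac a{\sqrt{dm}},$$

$$v^TP\Pi'Pv=v^TPv'=\frac bd,\qquad w^T\Pi P\Pi'w=\frac bm,\qquad v^TP\Pi'w=\frac b{\sqrt{dm}}.$$

By the second part of (14), the products

$$(v^T\mathbf e)(v^TP\Pi'\mathbf e),\quad(v^T\mathbf e)(v'^T\mathbf e),\quad(w^T\Pi\mathbf e)(w^T\Pi'\mathbf e),\quad(w^T\Pi\mathbf e)(v'^T\mathbf e)$$

have conditional means $\omega/d$, $\omega/d$, $\omega/m$ and $\omega/\sqrt{dm}$, up to $O(n^{-3/2})$. Each product is $O(1/n)$. All these relations also hold with the copies exchanged. Substituting, with $A=(1-a/d)(1-a'/d)$, we get

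$$\begin{aligned}
a^+-a&=-\frac ad-\frac am+\frac{a^2}{dm}+O(n^{-1/2}),\\
b^+-b&=-\frac{2b}d+\frac{b^2}{d^2}-A\Big(\frac{2b}m-\frac{aa'}{m^2}\Big)+O(n^{-1/2}),\\
E\{\omega^+-\omega\mid\mathcal R_i\}&=\omega\Big(-\frac2d+\frac b{d^2}-\frac Am\Big)+O(n^{-3/2}),
\end{aligned}\tag{16}$$

and $\omega^+-\omega=O(1/n)$.

**Step 4: the limiting equations.** The vector $(a/n,a'/n,b/n,\omega)$ is bounded and has increments $O(1/n)$. Its drift is Lipschitz, because $d/n$ and $m/n$ are bounded below. As in the differential-equation method [15], Doob's inequality and Gronwall's lemma show that it converges uniformly in probability to the solution of the differential system corresponding to (16).

Keep the same letters for the rescaled limits, with $z=i/n$, $d=1-z$ and $m=s-z$. Then $a'=a$. In terms of $\bar b=b-a^2/m$, the system is

$$\dot a=a\Big(-\frac1d-\frac1m+\frac a{dm}\Big),\qquad \dot{\bar b}=\bar b\Big(-\frac2d-\frac2m+\frac{4a}{dm}+\frac{\bar b}{d^2}\Big),$$

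$$\dot\omega=\omega\Big(-\frac2d-\frac1m+\frac{2a}{dm}+\frac{\bar b}{d^2}\Big),$$

with initial values $q$, $\beta$ and $1$. The first equation gives $a/(dm)=q/(s-qz)$. Since $J=s(1-\rho^3)/[3(1-q)]$, we have $\dot J=s^2m^2/(s-qz)^4$, and so $\ddot J/\dot J=-2/m+4a/(dm)$. Differentiation now verifies that

$$\bar b=\frac{\beta d^2\dot J}{1-\beta J},\qquad\omega=\frac{d^2\sqrt{\dot J}}{1-\beta J}.$$

The ratio $\omega^2/(\pi\pi')$ in (15) is at most $1$, so its convergence also holds in $L^1$. Since $\pi,\pi'\to d$, the sum (13) tends to

$$\int_0^{\min(\gamma,s)}\frac{2\omega^2}{d^4}\,dz=\int_0^{\min(\gamma,s)}\frac{2\dot J}{(1-\beta J)^2}\,dz=\sigma_1^2(s,q).$$

With full information, the system is $\dot b=-2b/d+b^2/d^2$ and $\dot\omega=\omega(-2/d+b/d^2)$. Its solution is $b=qd^2/(1-qz)$ and $\omega=d^2/(1-qz)$. The limit of (13) is then $\int_0^\gamma2(1-qz)^{-2}dz=\sigma_0^2$. $\square$

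## 4. ON-LINE ESTIMATION OF THE COVARIANCE

Suppose now that $\Sigma$ is unknown. Every regressor is observed whether or not it is kept, so the problem is neutral in the sense discussed in [12].

**Theorem 3** *For i.i.d. $\mathcal N(0,\Sigma)$ items, with $\gamma\in(0,1)$ and $T>1$ fixed,*

$$\sup_{\text{policies}}\ \inf_{\Sigma>0}\ G_\Sigma=(V_1+o(1))\sqrt n,\qquad 0<V_1<V_0.$$

*The quantile rule for reduced information, with a schedule maximizing (2) for $\sigma_1$, has the same gain $(V_1+o(1))\sqrt n$ for every $\Sigma$.*

This rule replaces the observed data $L_tU_t$ by $LU_t$, where $L$ is an independent Bartlett factor. It then averages over $L$ the score that would be used for $\Sigma=I$.

*Proof.* Write $\Sigma=gg^T$ with $g\in\mathbb T$. Multiplying all items by $g$ changes neither the $U_t$ nor the difference in (1). A policy using reduced information thus has a gain that does not depend on $\Sigma$. By Lemmas 1 and 3, the best such gain is $(V_1+o(1))\sqrt n$.

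To show that no other policy has a better worst case, we follow the Hunt–Stein argument [9], [10, Section 8.5]. Describe a policy by the probabilities $\phi_{t,S}(X_{[t]})$ that it selects exactly $S$ among the first $t$ items. Policies correspond to the nonnegative families satisfying

$$\phi_{0,\emptyset}=1,\qquad\phi_{t-1,S}=\phi_{t,S}+\phi_{t,S\cup\{t\}},\qquad\phi_{N,S}=0\ \text{ for }|S|\ne n.\tag{17}$$

The gain is $\sum_SE\{\phi_{N,S}Y_S\}$, where $Y_S=\log\det M_S-\log\det M_{[n]}$ is integrable and invariant.

The group $\mathbb T$ is solvable, hence amenable. So it carries probability measures $\nu_j$ whose total variation distance from any fixed right translate tends to zero. The families $\phi^j(X)=\int\phi(gX)\,\nu_j(dg)$ satisfy (17), and

$$G_I(\phi^j)=\int G_{gg^T}(\phi)\,\nu_j(dg)\ge\inf_\Sigma G_\Sigma(\phi).$$

Take a subsequential weak-$*$ limit $\phi^\infty$ in $L^\infty$. It satisfies (17) almost everywhere and the same gain inequality. For each $g\in\mathbb T$, we have $\phi^\infty(gX)=\phi^\infty(X)$ almost everywhere. Each $\phi^\infty_{t,S}$ therefore agrees almost everywhere with an invariant function [10, Theorem 6.5.1], that is, with a function of $U_t$. The acceptance probabilities $\phi^\infty_{t,S\cup\{t\}}/\phi^\infty_{t-1,S}$ define a policy that uses reduced information only. This proves the minimax formula.

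It remains to compare the constants. Since $\sigma_1>0$ for $s>0$, we have $V_1>0$. Let $s>0$, $q<1$ and $z=\min(\gamma,s)$, so that $\rho<1$. Using $s-q^2z=(s-qz)[1+q(1-\rho)]$, we obtain

$$J\,\frac{s-q^2z}{sz}\le\frac{(1+\rho+\rho^2)(2-\rho)}3=1-\frac{(1-\rho)(1-\rho^2)}3<1.$$

Hence $2/\sigma_1^2=1/J-\beta>1/z-q\ge2/\sigma_0^2$. A maximizing schedule for $\sigma_1$ has $h(\dot q)>0$, and so $q<1$, on a set of positive measure. Using that schedule with $\sigma_0$ gives $V_0>V_1$. $\square$

The minimax rule depends on an arbitrary ordered basis of $\mathbb R^p$. Some such dependence is unavoidable. Call a policy *linearly invariant* if its decisions are unchanged when all items are multiplied by the same invertible matrix.

One such policy is obtained by *forced certainty equivalence*. It takes its first $p$ decisions independently of the data. For $t>p$, it applies the rule of Theorem 2, both score and quantile, with $\Sigma$ replaced by $\hat\Sigma_t=M_{[t-1]}/(t-1)$.

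**Theorem 4** *Under the assumptions of Theorem 3:*

*(i) There is a constant $V_2<V_1$, depending only on $\gamma$ and $T$, such that all linearly invariant policies have gain at most $(V_2+o(1))\sqrt n$.*

*(ii) The forced certainty-equivalence policy just defined has gain $o(\sqrt n)$ for every $\Sigma$.*

*Proof.* By invariance we may take $\Sigma=I$.

(i) A linearly invariant policy uses only reduced information. Any two bases of $\mathbb R^p$ are related by an invertible matrix, so its first $p$ decisions are independent of the data and contribute zero to (4). The argument for (7), restricted to $t>p$, gives the bound with

$$V_2=\max_q\int_\gamma^T\sigma_1(s,q)\,h(\dot q)\,ds.$$

Let $q$ attain this maximum. If $\int_0^\gamma\sigma_1h(\dot q)\,ds>0$, then $V_1>V_2$. Otherwise $\dot q\in\{0,1\}$ almost everywhere on $(0,\gamma)$. In that case use the schedule $(1-\eta)q(s)+\eta s/T$ for small $\eta>0$. Its integral over $(0,\gamma)$ is at least $c\eta\sqrt{\log(1/\eta)}$. Over $(\gamma,T)$ it loses at most $C\eta$, because $h$ is concave and $\sigma_1$ is Lipschitz there. Again $V_1>V_2$.

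(ii) Fix $t>p$ and multiply all items by $\hat\Sigma_t^{-1/2}$. The whitened past is independent of $\hat\Sigma_t$, and together with the randomization it determines the past decisions. The whitened new item is independent of the whitened past. It has the multivariate Student law of $\kappa g$, where $g\sim\mathcal N(0,I)$ and $\kappa^2=(t-1)/\chi^2_{t-p}$ are independent. There is a constant $\kappa_0>1$ with $P\{\kappa\ge\kappa_0\}\to1$ uniformly in $t$. The policy, however, sets its threshold as if $\kappa=1$.

Let $\hat M$ be the whitened $M_{S_t}$. Put $B=(\hat M+W)^{-1}$, with $W$ as in (11) and of scale $I$. The ordered eigenvalues of $\hat M$ are at least $\gamma/\Lambda_+$ times those of $M_{S_t}$, and $W$ is rotation invariant. Step 1 of Lemma 3 therefore shows that $\delta=(2E_W\{\operatorname{tr}B^2\})^{1/2}$ tends to zero in probability, uniformly in $t$.

For fixed $\kappa$, the statistic (11) at $\kappa g$ is within $\kappa^2\delta$, in mean over $g$, of

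$$H(\kappa)=E_W\{\log(1+\kappa^2\operatorname{tr}B)\}.$$

The levels $\alpha_t$ given by (8) are bounded below, so Markov's inequality shows that the threshold is at most $H(1)+C\delta$. Also $\operatorname{tr}B\ge p/(N+\|W\|_{\rm op})$, which gives $H(\kappa_0)-H(1)\ge c$. Since the statistic increases with $\kappa$, the probability of a rejection while $k_t<n$ tends to zero uniformly in $t>p$.

The expected number of such rejections is thus $o(n)$. The true scores are conditionally centred, so (4), (5) and Cauchy–Schwarz give

$$|G|=\Big|\sum_{t>p}E\{(1-u_t)\,\mathbf 1_{\{k_t<n\}}\,\zeta_t(S_t)\}\Big|=o(\sqrt n).\qquad\square$$

**Example:**

Take $\gamma=1/2$, $T=2$ and the constant-rate schedule $q=s/2$. Table 1 evaluates (3). The cost of ignorance is largest at the start and vanishes at the end. For $s\le1/2$ a linearly invariant policy gains nothing, whereas $\sigma_1$ is already positive.

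| $s$ | 0 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| $\sigma_0^2$ | 1 | 1.143 | 1.333 | 1.600 | 2 |
| $\sigma_1^2$ | 0 | 0.457 | 1.063 | 1.533 | 2 |

Table 1: Limiting variances of the scores for known and unknown covariance.

For long streams the minimax rule can be close even to selection with hindsight. For fixed $S$ and $\Sigma=I$, $\log\det M_S$ is a sum of independent $\log\chi^2_{n-i}$ variables, $0\le i<p$. The trigamma function is decreasing, so on $[0,\infty)$ the second derivative of its cumulant generating function is at most its variance. That variance tends to $2\log[1/(1-\gamma)]$. There are at most $(eT)^n$ sets $S$, so the gain with hindsight is at most

$$(2+o(1))\sqrt{n\log(eT)\,\log[1/(1-\gamma)]}.$$

The constant-rate schedule gives $V_1\ge Th(1/T)\int_0^1\sigma_1(Tq,q)\,dq$. As $T\to\infty$, this bound is equivalent to $\sqrt{2\log T}\int_0^1\sigma_0\,dq$. Letting first $n$ and then $T$ tend to infinity, the minimax rule obtains at least the fraction

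$$\frac{2(1-\sqrt{1-\gamma})}{\sqrt{\gamma\log[1/(1-\gamma)]}}$$

of the gain with hindsight. For $\gamma=1/2$ this exceeds $0.99$. $\diamond$

## 5. FURTHER DEVELOPMENTS AND CONCLUSIONS

For Gaussian regressors with $p<n<N$ proportional, sequential selection for the determinant reduces at leading order to an additive problem with normal rewards. Their variances depend only on the numbers of items seen and stored. The two profiles (3) give the optimal gain for a known covariance and the minimax gain for an unknown one. Estimation has an unavoidable cost $(V_0-V_1+o(1))\sqrt n$, and the forced certainty-equivalence rule of Section 4 loses the whole leading term.

Several questions are not settled here. The constant $V_2$ is only an upper bound for linearly invariant policies. The proofs use the rotation invariance of the Gaussian law and the condition $\gamma<1$, so other distributions and saturated designs ($p=n$) need further arguments. The case of dependent items, also raised in [12], is not addressed.
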